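# Exact worst-case behaviour and optimal scaling of BFGS updates with inexact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case behaviour of the BFGS method under the strong Wolfe conditions with curvature constant $c$, and we use it to decide how the method should be scaled. On every strictly convex quadratic, the largest error that admissible steps can leave after $k$ iterations equals the error of $k$ exact conjugate gradient steps for an explicit enlarged problem. From this identity we obtain the exact convergence factor, uniformly in the number of variables, for every scalar initial matrix on functions whose Hessian is Lipschitz continuous and has eigenvalues in $[\mu,L]\subset(0,\infty)$. The best scalar initial second derivative approximation is the corrected geometric mean $\sqrt{\mu L/(1-c^2)}$. For large $L/\mu$, even this choice is slower in the worst case than the conjugate gradient method on quadratics, by the factor $(1-c^2)^{-1/2}$. Finally, we show that this loss can be removed by scaling only on the subspace that the gradients have not yet explored, a technique of Buhmann and Siegel. Given a lower bound on the curvature, a limited memory algorithm of this type pays for the inexact line searches only by an additive term that does not depend on $L/\mu$. All results count iterations in exact arithmetic.

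**Keywords** Nonlinear optimization · BFGS method · Inexact line search · Scaling · Conjugate gradient method

## 1 Introduction

We seek the minimizer $x^*$ of a smooth strongly convex function $f$ of $n$ variables, where $n$ is so large that the calculation should end after far fewer than $n$ iterations. We write $f^*=f(x^*)$ and $g_k=\nabla f(x_k)$. Throughout, constants $0<c_1<c<1$ are fixed, and the BFGS method is the following procedure.

**Algorithm 1**

Step 0 *Choose $x_0$ and a symmetric positive definite matrix $H_0$. Set $k:=0$.*

Step 1 *If $g_k=0$ then stop. Else set $d_k:=-H_kg_k$.*

Step 2 *Choose any $\alpha_k>0$ for which $\delta_k:=\alpha_kd_k$ and $x_{k+1}:=x_k+\delta_k$ satisfy the strong Wolfe conditions*

$$f(x_{k+1})\le f(x_k)+c_1g_k^T\delta_k,\qquad |g_{k+1}^T\delta_k|\le c\,|g_k^T\delta_k|. \tag{1.1}$$

Step 3 *Set $\gamma_k:=g_{k+1}-g_k$ and*

$$H_{k+1}:=\Big(I-\frac{\delta_k\gamma_k^T}{\delta_k^T\gamma_k}\Big)H_k\Big(I-\frac{\gamma_k\delta_k^T}{\delta_k^T\gamma_k}\Big)+\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k}. \tag{1.2}$$

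*Replace $k$ by $k+1$ and return to Step 1.*

If the algorithm stops, all later iterates are taken to be $x^*$.

Usually $H_0=\tau I$, and the choice of scale has been discussed since the work of Oren and Luenberger [10]; see Shanno and Phua [13] and Nocedal and Yuan [9]. Buhmann and Siegel [1] exploit the fact that $H_k$ is still $\tau I$ on the orthogonal complement of the gradients found so far. Hence the scale on this *unexplored subspace* may be revised during the calculation (see also Gill and Leonard [5]). They assign to it a geometric mean of the observed curvatures and report substantial savings, while stating that the rule is heuristic.

On a quadratic with exact line searches the iterates are those of the conjugate gradient method, whatever $\tau$ may be (Nazareth [8]). A theory of scaling must therefore treat inexact line searches, and in order to compare two scales it needs matching upper and lower bounds.

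The known dimension-free linear rates under Wolfe conditions give iteration counts proportional to the condition number; see Rodomanov [12], Jin, Jiang and Mokhtari [7], and Ding et al. [3]. The closest result is that of Tyurin et al. [14]. For a particular scalar initial matrix, they prove that $O(\epsilon^{-1/2})$ iterations give accuracy $\epsilon$ on a class of composite functions that includes convex quadratics. Thus an accelerated order is known. However, these upper bounds neither determine the convergence factor nor identify the best scale.

To formulate these questions, fix $0<\mu<L$ and $\Lambda\ge0$, and put $\kappa=L/\mu$. Let $\mathcal F$ be the class of twice differentiable functions, of any number of variables, with

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\Lambda\|x-y\|\quad\text{for all }x,y .$$

The *convergence factor* of a method on a subclass of $\mathcal F$ is the infimum of the numbers $\varrho>0$ with the following property. For each $R$ there is a $\Gamma$ such that

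$$\|g_k\|\le\Gamma\varrho^k\|g_0\|,\qquad k\ge0, \tag{1.3}$$

for all $f$ in the subclass, all $x_0$ with $\|g_0\|\le R$, and all steps allowed by (1.1). Because $\Gamma$ may not depend on $n$, superlinear convergence in a fixed dimension does not make this factor zero. The benchmark is the factor of the conjugate gradient method on quadratics,

$$\rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

In Sect. 2 we find the exact worst case of Algorithm 1 for each quadratic, each starting point and each $k$. It is an exact conjugate gradient iteration in a larger space. The idea of explaining a perturbed iteration by an exact one for a larger matrix appears in Greenbaum's analysis of rounding errors [6]. Our construction is different, and the errors need not be small. Section 3 expresses the result in terms of eigenvalues, and Sect. 4 deduces the exact convergence factor on $\mathcal F$.

In Sect. 5 we minimize this factor over $\tau$. In Sect. 6 we show that, for large $\kappa$, scaling on the unexplored subspace does better than every constant $\tau$ and attains the conjugate gradient rate to leading order.

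## 2 An equivalent conjugate gradient iteration

In this section and the next, $f$ is a quadratic with positive definite Hessian $A$. The error of the $k$th line search is

$$\theta_k:=\frac{g_{k+1}^T\delta_k}{g_k^T\delta_k}\in[-c,c].$$

Since $f(x_{k+1})-f(x_k)=\frac12(1+\theta_k)g_k^T\delta_k$, the step with $\theta_k=c$ always satisfies (1.1). We use the variables

$$u_k:=A^{-1/2}g_k,\qquad M_k:=A^{1/2}H_kA^{1/2},\qquad e_k:=\frac{M_ku_k}{\|M_ku_k\|}, \tag{2.1}$$

so that $f(x_k)-f^*=\frac12\|u_k\|^2$. The vectors $A^{1/2}\delta_k$ and $A^{-1/2}\gamma_k$ coincide and are parallel to $e_k$. Dropping the index and writing $P=ee^T$ and $\Pi=I-P$, we see that an iteration replaces $(M,u)$ by

$$\bar M=\Pi M\Pi+P,\qquad \bar u=\Pi u+\theta Pu. \tag{2.2}$$

Let $\ell^2(\mathbb R^n)$ be the space of square summable sequences $U=(U_0,U_1,\dots)$ of vectors. For a symmetric matrix $M$ we define a bounded self-adjoint operator $T(M)$ on this space by

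$$\langle U,T(M)U\rangle=U_0^TMU_0+\sum_{j\ge0}\|U_{j+1}-cU_j\|^2. \tag{2.3}$$

It is block tridiagonal, with diagonal blocks $M+c^2I,\,(1+c^2)I,\,(1+c^2)I,\dots$ and off-diagonal blocks $-cI$. It is positive definite when $M$ is. We embed $\mathbb R^n$ isometrically by a map $\iota$, and note that

$$\iota u:=\sqrt{1-c^2}\,(u,cu,c^2u,\dots),\qquad T(M)\iota u=\sqrt{1-c^2}\,(Mu,0,0,\dots). \tag{2.4}$$

Let $\mathcal P_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$, and put

$$\Phi_k(M,u):=\min_{q\in\mathcal P_k}\|q(T(M))\iota u\|. \tag{2.5}$$

This is the error, in the energy norm, after $k$ conjugate gradient steps for the Hessian $T(M)$ and the initial error $T(M)^{-1/2}\iota u$. The same notation is used for subspaces of $\mathbb R^n$ and for scalars.

**Lemma 1** *Let $M$ be positive definite, $u\ne0$ and $|\theta|\le c$. Then, for all $k\ge0$, the pair (2.2) satisfies*

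$$\Phi_k(\bar M,\bar u)\le\Phi_{k+1}(M,u),$$

*with equality if $|\theta|=c$.*

*Proof* Write $T=T(M)$ and $Z=(e,0,0,\dots)$. Let $\mathcal Q$ be the orthogonal projection onto $Z^\perp$, let $T'$ be the operator $\mathcal QT$ on $Z^\perp$, and put $Y=\mathcal QTZ$. For every $U$ we have

$$\mathcal QTU=T'\mathcal QU+\langle Z,U\rangle Y. \tag{2.6}$$

By (2.4), $\Phi_{k+1}(M,u)$ is the distance from $\iota u$ to $\operatorname{span}\{Z,TZ,\dots,T^kZ\}$. This space contains $Z$. By (2.6) and induction, $\mathcal Q$ maps it onto $\operatorname{span}\{Y,T'Y,\dots,T'^{\,k-1}Y\}$. Taking $U=\iota u$ in (2.6) gives $T'\mathcal Q\iota u=-\langle Z,\iota u\rangle Y$, and $\langle Z,\iota u\rangle>0$ because $u^TMu>0$. Therefore

$$\Phi_{k+1}(M,u)=\min_{q\in\mathcal P_k}\|q(T')\mathcal Q\iota u\|. \tag{2.7}$$

Let $M'$ be the restriction of $\Pi M\Pi$ to $e^\perp$. A sequence in $Z^\perp$ has $e^TU_0=0$, so the map

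$$U\mapsto\big((\Pi U_j)_{j\ge0},\ (e^TU_{j+1})_{j\ge0}\big)$$

is an isometry of $Z^\perp$ onto $\ell^2(e^\perp)\oplus\ell^2(\mathbb R)$. By (2.3) it carries $T'$ to $T(M')\oplus T(1)$. Indeed, the term $j=0$ of the sum contributes $(e^TU_1)^2$, which is the first term of the form of $T(1)$. The same map carries $\mathcal Q\iota u$ to $(\iota\Pi u,\ c\,(e^Tu)\,\iota1)$. Hence

$$\|q(T')\mathcal Q\iota u\|^2=\|q(T(M'))\iota\Pi u\|^2+c^2(e^Tu)^2\|q(T(1))\iota1\|^2 .$$

On the other hand $\bar M=M'\oplus1$, and so

$$\|q(T(\bar M))\iota\bar u\|^2=\|q(T(M'))\iota\Pi u\|^2+\theta^2(e^Tu)^2\|q(T(1))\iota1\|^2 .$$

We compare these two expressions, minimize over $q$, and use (2.7). □

**Theorem 1** *Let Algorithm 1 be applied to a strictly convex quadratic, with any $x_0$ and any positive definite $H_0$. Then, for every $k$,*

$$\max\ \big(f(x_k)-f^*\big)=\tfrac12\,\Phi_k(M_0,u_0)^2,$$

*where the maximum is over all step lengths that satisfy (1.1). It is attained whenever $|\theta_j|=c$ for all $j<k$.*

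*Proof* Unless the algorithm has stopped, in which case the error is zero, Lemma 1 gives

$$\|u_k\|=\Phi_0(M_k,u_k)\le\Phi_1(M_{k-1},u_{k-1})\le\dots\le\Phi_k(M_0,u_0).$$

If $u_0\ne0$ and $|\theta_j|=c$ throughout, then (2.2) shows that the algorithm does not stop, and every inequality is an equality. □

Thus the least accurate line search is the worst one for all $k$ simultaneously, and it does not matter whether its steps are too short or too long.

Only $|\theta_j|\le c$ was used for the upper bound. On a quadratic, the ordinary Wolfe conditions with constants $c_1<c_2$ say that $2c_1-1\le\theta_j\le c_2$. Theorem 1 and the results of Sect. 3 therefore hold for them too, with $c=\max\{c_2,1-2c_1\}$.

## 3 Bounds in terms of the spectrum

For a real polynomial $q$ put $F_q(\lambda):=\|q(T(\lambda))\iota1\|^2$. If $M$ has eigenvalues $\lambda_i$ and $u$ has components $u^{(i)}$ in an orthonormal eigenbasis, then

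$$\|q(T(M))\iota u\|^2=\sum_iF_q(\lambda_i)\,(u^{(i)})^2. \tag{3.1}$$

For a nonempty compact set $E\subset(0,\infty)$ we define

$$w(\lambda):=\lambda+\frac{c^2\lambda}{\lambda-1},\qquad I_c:=[(1-c)^2,(1+c)^2],$$

$$K(E):=I_c\cup\{w(\lambda):\lambda\in E,\ |\lambda-1|>c\}. \tag{3.2}$$

The function $w$ is positive and increasing on $(0,1-c]$ and on $[1+c,\infty)$, and $w(1\pm c)=(1\pm c)^2$. In particular $K(E)$ is a compact subset of $(0,\infty)$.

**Lemma 2** *For $\lambda>0$ and every real polynomial $q$ of degree at most $k$,*

$$F_q(\lambda)\le\max_{K(\{\lambda\})}q^2\le\Gamma\,(k+1)^3F_q(\lambda),$$

*where $\Gamma$ depends only on $c$ and on a compact subinterval of $(0,\infty)$ that contains $\lambda$.*

*Proof* The operator $T=T(\lambda)$ is a rank one perturbation of the tridiagonal Toeplitz operator whose spectrum is $I_c$. So its spectrum outside $I_c$ consists of eigenvalues. Write a real $t\notin I_c$ as

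$$t=1+c^2-c(\xi+\xi^{-1}) \tag{3.3}$$

with $0<|\xi|<1$. A square summable eigenvector for $t$ must be a multiple of $(\xi^j)_{j\ge0}$. The first row of the eigenvalue equation then gives $\xi=c/(1-\lambda)$, which means that $|\lambda-1|>c$ and $t=w(\lambda)$. Hence the spectrum lies in $K(\{\lambda\})$, and the first inequality follows.

Let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors of $\ell^2(\mathbb R)$. Define polynomials by $\pi_0=1$, $c\pi_1=\lambda+c^2-t$ and

$$c\pi_{j+1}=(1+c^2-t)\pi_j-c\pi_{j-1},$$

so that $\pi_j(T)\mathbf e_0=\mathbf e_j$. At $t=1+c^2-2c\cos\phi\in I_c$ we have

$$\pi_j(t)=\frac{\sin((j+1)\phi)}{\sin\phi}+\frac{\lambda-1}{c}\,\frac{\sin (j\phi)}{\sin\phi}.$$

If $|\lambda-1|>c$, then also $\pi_j(w(\lambda))=(c/(1-\lambda))^j$. Thus $|\pi_j|\le(j+1)(1+|\lambda-1|/c)$ on $K(\{\lambda\})$.

Now expand $q=\sum_{j\le k}q_j\pi_j$. By (2.4),

$$\sum_{j\le k}q_j^2=\|q(T)\mathbf e_0\|^2\le\frac{\|T\|^2}{(1-c^2)\lambda^2}\,F_q(\lambda).$$

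The Cauchy–Schwarz inequality completes the proof. □

We define

$$\chi_k(E):=\min_{q\in\mathcal P_k}\max_{K(E)}|q|,\qquad \rho(E):=\lim_{k\to\infty}\chi_k(E)^{1/k}. \tag{3.4}$$

Since $\chi_{j+k}\le\chi_j\chi_k$, the limit exists and $\chi_k(E)\ge\rho(E)^k$. By (3.1) and Lemma 2,

$$\Phi_k(M,u)\le\chi_k(E)\|u\|\quad\text{if the eigenvalues of $M$ lie in $E$.} \tag{3.5}$$

**Theorem 2** *Let $E\subset(0,\infty)$ be nonempty and compact, and let $H_0=\tau I$.*

(a) *On every quadratic whose Hessian has its eigenvalues in $E$, Algorithm 1 satisfies $\|u_k\|\le\chi_k(\tau E)\|u_0\|$.*

(b) *For each $k$ there are such a quadratic, of at most $2k+1$ variables, and a point $x_0\ne x^*$, both independent of $\tau$, for which the steps with $\theta_j=c$ give*

$$\|u_k\|\ge\frac{\chi_k(\tau E)}{\Gamma\,(k+1)^2}\,\|u_0\| .$$

*Here $\Gamma$ depends only on $c$ and on a compact subinterval of $(0,\infty)$ that contains $\tau E$.*

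*Proof* Part (a) follows from Theorem 1 and (3.5).

For (b), choose points $\lambda_0,\dots,\lambda_{2k}\in E$ that maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials are then bounded by one in modulus on $E$. If $E$ has fewer than $2k+1$ points, take all of them.

For $q\in\mathcal P_k$, the function $F_q(\tau\lambda)$ is a nonnegative polynomial in $\lambda$ of degree at most $2k$, because $T(\lambda)$ is affine in $\lambda$. In both cases, therefore,

$$\max_{\lambda\in E}F_q(\tau\lambda)\le\sum_iF_q(\tau\lambda_i).$$

Take $A=\operatorname{diag}(\lambda_i)$, and let $u_0$ be any nonzero vector with equal components. By (3.1) and Lemma 2,

$$\|q(T(\tau A))\iota u_0\|^2\ge\frac{\|u_0\|^2}{\Gamma(2k+1)(k+1)^3}\max_{K(\tau E)}q^2 .$$

Minimize over $q$ and use the equality in Theorem 1. □

The next consequence is what remains of quadratic termination when the line searches are inexact. We need it in Sect. 6.

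**Corollary 1** *If $M\succeq I$ has at most $m$ distinct eigenvalues, then $\Phi_{m+J}(M,u)\le3c^J\|u\|$ for every integer $J\ge0$.*

*Proof* We may assume $c^J\le\frac13$. Let $E$ be the set of eigenvalues, and put

$$p(z)=(1-z)^J\prod_{\lambda\in E}(1-z/\lambda).$$

On the disc $|z-1|\le c$ we have $|\lambda-z|\le\lambda-1+c\le\lambda$, and so $|p(z)|\le c^J$.

The expression $p(1-c\xi)+p(1-c/\xi)$ is a real polynomial of degree at most $m+J$ in the variable $t$ of (3.3). The points of $I_c$ correspond to $|\xi|=1$, and $w(\lambda)$ corresponds to $\xi=(1-\lambda)/c$. Hence this polynomial is at most $2c^J$ in modulus on $K(E)$. Its value at $t=0$, that is at $\xi=1/c$, is $1+p(1-c^2)\ge\frac23$. Thus $\chi_{m+J}(E)\le3c^J$, and (3.5) applies. □

## 4 Objective functions that are not quadratic

Now let $f\in\mathcal F$, $H_0=\tau I$ and $\|g_0\|\le R$. We keep the definitions of $\theta_k$ and (2.1), with $A:=\nabla^2f(x^*)$. The pair obtained from $M_k$, $u_k$ and $\theta_k$ by (2.2) is called $(\bar M_k,\bar u_k)$.

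The constants $\Gamma$, and those implied by $O(\cdot)$, depend only on $\mu,L,\Lambda,R,\tau,c_1,c$ and on any further parameters that we indicate. They never depend on $n$ or $k$. Statements about $M_k$ and $e_k$ refer to iterations before termination.

We shall use $2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. As the function values decrease, it implies $\|g_j\|\le\sqrt\kappa\,\|g_k\|$ for $j\ge k$.

**Lemma 3** *There are constants $0<\vartheta<1$ and $0<a\le1\le b$ such that the following statements hold.*

(i) $f(x_k)-f^*\le\vartheta^k(f(x_0)-f^*)$.

(ii) $aI\preceq M_k\preceq bI$.

(iii) $M_{k+1}=\bar M_k+O(\|g_k\|)$ *and* $u_{k+1}=\bar u_k+O(\|g_k\|^2)$.

(iv) $\Pi_kM_ke_k=\theta_ke_k-\beta_ke_{k+1}+O(\|g_k\|)$, *where* $0\le\beta_k\le\Gamma$.

(v) *For each $p$ there is a constant $\Gamma_p$ with* $\|u_{k+p}\|\le\Phi_p(M_k,u_k)+\Gamma_p\|g_k\|^2$.

*If $f$ is quadratic, the error terms in* (iii)–(v) *vanish.*

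*Proof* (i) This is the argument of Byrd and Nocedal [2]. Put $B_k=H_k^{-1}$ and

$$\psi_k=\operatorname{tr}(\tau B_k)-\log\det(\tau B_k)-n\ge0,\qquad t_k=\frac{\tau\|g_k\|^2}{g_k^TH_kg_k}.$$

The trace and determinant formulae of the BFGS update give

$$\psi_{k+1}-\psi_k=\frac{\tau\|\gamma_k\|^2}{\delta_k^T\gamma_k}-t_k-\log\frac{1-\theta_k}{\alpha_k}\le\tau L-\log(1-c)+\log\frac{\alpha_k}{t_k}.$$

Since $\psi_0=0$, the geometric mean of $\alpha_j/t_j$ over $j<k$ is at least $(1-c)e^{-\tau L}$, and hence so is the arithmetic mean. By (1.1),

$$f(x_j)-f(x_{j+1})\ge2c_1\tau\mu\,(\alpha_j/t_j)\,(f(x_j)-f^*).$$

Thus (i) holds with $\log\vartheta=-2c_1\tau\mu(1-c)e^{-\tau L}$.

(ii) Let $G_k$ be the mean of the Hessian over the $k$th step. Then $\gamma_k=G_k\delta_k$ and $G_k=A+O(\|g_k\|)$. If $G_k$ is used instead of $A$ in (2.1), the update of the matrix has exactly the form (2.2). So any interval that contains $1$ and the eigenvalues of $H_kG_k$ also contains the eigenvalues of $H_{k+1}G_k$.

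Replacing $G_k$ by $G_{k+1}$ changes these eigenvalues by factors between $(1+\Gamma\|g_k\|)^{-1}$ and $1+\Gamma\|g_k\|$. By (i), the product of the numbers $1+\Gamma\|g_k\|$ is bounded. As $\kappa^{-1}G_k\preceq A\preceq\kappa G_k$, (ii) follows.

(iii) The vectors $s=A^{1/2}\delta_k$ and $y=A^{-1/2}\gamma_k=u_{k+1}-u_k$ satisfy

$$s^Ty\ge\|s\|^2/\kappa,\qquad \|y\|\le\kappa\|s\|,\qquad \|y-s\|\le\Gamma\|g_k\|\|s\|.$$

On the convex set given by the first two inequalities, the update (1.2) of $M_k$ is uniformly Lipschitz in $y/\|s\|$, and its value for $y=s$ is $\bar M_k$. Moreover $u_{k+1}-\bar u_k=\Pi_k(y-s)$ and $\|s\|\le\kappa\|y\|=O(\|g_k\|)$.

(iv) Since $\Pi_kM_ku_k=0$, we have

$$\bar M_k\bar u_k=-(e_k^Tu_k)\,(\Pi_kM_ke_k-\theta_ke_k).$$

By (iii) the left side is $M_{k+1}u_{k+1}+O(\|g_k\|^2)$. We divide by $e_k^Tu_k\ge(a/b)\|u_k\|$ and take $\beta_k=\|M_{k+1}u_{k+1}\|/(e_k^Tu_k)$.

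(v) Let $aI\preceq M\preceq bI$ and $u\ne0$, and let $q$ attain $\Phi_j(M,u)$ for some $j\le p$. Since $\Phi_j(M,u)\le\|u\|$, Eq. (3.1) and Lemma 2 bound $q$ on $I_c$. Therefore its coefficients are bounded by a constant that depends on $p$. If $u=0$ we take $q=1$. Using the minimizer for $(\bar M_k,\bar u_k)$, together with (iii) and Lemma 1, we obtain

$$\Phi_j(M_{k+1},u_{k+1})\le\Phi_{j+1}(M_k,u_k)+\Gamma_p\|g_k\|^2 .$$

Applying this $p$ times proves (v).

For a quadratic we have $y=s$, so no errors arise. □

Part (v) is useful only if we control the spectrum of $M_k$. The number of updates is unbounded, so they might gradually fill the gaps in the spectrum of $M_0$. The next lemma shows that this can happen only near $[1-c,1+c]$.

**Lemma 4** *Let the eigenvalues of $A$ lie in a compact set $E\subset[\mu,L]$, and let $\Omega$ be an open set containing $\tau E\cup[1-c,1+c]$. There is a constant $N$, depending also on $E$ and $\Omega$, such that no $M_k$ has more than $N$ eigenvalues outside $\Omega$.*

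*Proof* Choose $\zeta>0$ such that every point outside $\Omega$ has distance at least $3\zeta$ from $\tau E\cup[1-c,1+c]$. Fix $\lambda\in[a,b]\setminus\Omega$. Then $(1-\lambda)^2-c^2\ge4\zeta^2$.

Let $\nu_k(\sigma)$ be the largest dimension of a subspace of $e_k^\perp$ whose nonzero vectors satisfy $\|(M_k-\lambda)v\|^2<\sigma\|v\|^2$. We compare $\nu_{k+1}$ with $\nu_k$.

By (2.2), for every $v$,

$$(M_k-\lambda)\Pi_kv=\Pi_k(\bar M_k-\lambda)v+(v^T\Pi_kM_ke_k)\,e_k,\qquad e_k^T(\bar M_k-\lambda)v=(1-\lambda)\,e_k^Tv .$$

If $v\perp e_{k+1}$, Lemma 3(iv) gives $v^T\Pi_kM_ke_k=\theta_ke_k^Tv+O(\|g_k\|\|v\|)$. With Lemma 3(iii) it follows that, for a constant $\Gamma$ which we now fix,

$$\|(M_k-\lambda)\Pi_kv\|^2\le\|(M_{k+1}-\lambda)v\|^2+\Gamma\|g_k\|\|v\|^2-4\zeta^2(e_k^Tv)^2. \tag{4.1}$$

Suppose that $\sigma':=\sigma+\Gamma\|g_k\|\le4\zeta^2$, and let $v\ne0$ belong to a subspace that attains $\nu_{k+1}(\sigma)$. Then the right side of (4.1) is strictly less than $\sigma'\|\Pi_kv\|^2$. In particular $\Pi_kv\ne0$, so $\Pi_k$ is injective on that subspace. Hence

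$$\nu_{k+1}(\sigma)\le\nu_k(\sigma').$$

By Lemma 3(i) there is a constant $k_0$ with $\Gamma\sum_{k\ge k_0}\|g_k\|\le3\zeta^2$. Thus $\nu_k(\zeta^2)\le\nu_{k_0}(4\zeta^2)$ for $k\ge k_0$.

For any $k$, the kernel of $M_k-M_0$ has codimension at most $2k$, and on this kernel $\|(M_k-\lambda)v\|\ge3\zeta\|v\|$. So $\nu_k(4\zeta^2)\le2k$. Together these bounds give $\nu_k(\zeta^2)\le2k_0$ for all $k$.

Consequently $M_k$ has at most $2k_0+1$ eigenvalues in $(\lambda-\zeta,\lambda+\zeta)$. Finitely many such intervals cover $[a,b]\setminus\Omega$. □

**Theorem 3** *Let $E\subset[\mu,L]$ be nonempty and compact. On the class of those $f\in\mathcal F$ for which $\nabla^2f(x^*)$ has its eigenvalues in $E$, the convergence factor of Algorithm 1 with $H_0=\tau I$ is exactly $\rho(\tau E)$.*

*Proof* The factor is at least $\rho(\tau E)$ by Theorem 2(b), in which $u_0$ may be taken as small as we please.

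For the converse, let $\rho(\tau E)<\varrho_1<\varrho$. Choose $l\ge1$ and $q\in\mathcal P_l$ with $|q|<\varrho_1^l$ on $K(\tau E)$. The set

$$\Omega=\Big\{\lambda>0:\ \max_{K(\{\lambda\})}|q|<\varrho_1^l\Big\}$$

is open and contains $\tau E\cup[1-c,1+c]$. Let $N$ be given by Lemma 4, and consider the polynomial

$$q(t)^j\prod_{\lambda}\big(1-t/w(\lambda)\big),$$

where the product is over the eigenvalues of $M_k$ outside $\Omega$. By Lemma 3(ii), each linear factor is bounded on $K([a,b])$ by a constant $\Gamma\ge1$. So (3.5) gives

$$\Phi_{jl+N}(M_k,u_k)\le\Gamma^N\varrho_1^{jl}\|u_k\|.$$

Fix $j$ so large that $\Gamma^N\varrho_1^{jl}\le\frac12\varrho^p$, where $p=jl+N$. By Lemma 3(i) and (v), we have $\|u_{k+p}\|\le\varrho^p\|u_k\|$ for all $k$ beyond a constant. Since the gradient norms never grow by more than the factor $\sqrt\kappa$, (1.3) follows. □

## 5 The best scaling of the initial matrix

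We now take $E=[\mu,L]$ and minimize $\rho(\tau E)$ over $\tau$. If $\tau E$ meets $[1-c,1+c]$, then $K(\tau E)$ is an interval, and the ratio of its end points is

$$\kappa(\tau)=\frac{w(\max\{\tau L,\,1+c\})}{w(\min\{\tau\mu,\,1-c\})}. \tag{5.1}$$

Otherwise $K(\tau E)$ consists of two intervals. The following bound covers both cases. The function in its proof is taken from Pommerenke's calculation of the analytic capacity of a real set [11].

**Lemma 5** *Let $K\subset(0,\infty)$ be a finite union of compact intervals, and let $\mathcal L=\int_Kdt/t$. Then every $q\in\mathcal P_k$ satisfies $\max_K|q|\ge\tanh^k(\mathcal L/4)$.*

*Proof* For complex $z\notin K$, the imaginary part of $\int_Kdt/(t-z)$ is less than $\pi$ in modulus. Hence

$$h(z)=\tanh\Big(\frac14\int_K\frac{dt}{t-z}\Big)$$

is analytic outside $K$, satisfies $|h|<1$, and vanishes at infinity. So $qh^k$ is analytic outside $K$, including at infinity. The maximum principle gives $h(0)^k\le\max_K|q|$. □

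For a single interval the Chebyshev polynomials attain this bound within a factor of two. So, whenever (5.1) applies,

$$\rho(\tau E)=\frac{\sqrt{\kappa(\tau)}-1}{\sqrt{\kappa(\tau)}+1},\qquad \chi_k(\tau E)\le2\rho(\tau E)^k. \tag{5.2}$$

**Theorem 4** *Let $\kappa\ge(1+c)/(1-c)$. The convergence factor on $\mathcal F$ of Algorithm 1 with $H_0=\tau I$ is least for*

$$\tau=\tau_*:=\sqrt{\frac{1-c^2}{\mu L}},$$

*and for no other $\tau>0$. Its least value is*

$$\rho_*=\frac{\kappa+1-2\sqrt{(1-c^2)\kappa}}{\kappa-1}. \tag{5.3}$$

*The factor cannot be made smaller, even on quadratics, by choosing $\tau$ from a fixed compact subinterval of $(0,\infty)$ with full knowledge of $f$ and $x_0$.*

*Proof* Put $r=\sqrt{1-c^2}$ and $\lambda=re^t$. The interval $|\lambda-1|\le c$ becomes $|t|\le t_c:=\frac12\log\frac{1+c}{1-c}$. From $w(\lambda)=\lambda(\lambda-r^2)/(\lambda-1)$ we find, for $|t|\ge t_c$,

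$$\omega(t):=\frac{d}{dt}\log w(re^t)=1-\frac{c^2}{2r\cosh t-1-r^2}.$$

This function is even, vanishes at $\pm t_c$, and increases strictly with $|t|$. We extend it by zero to $|t|<t_c$.

The interval $\tau E$ becomes $[t_0-t_1,t_0+t_1]$, where $t_0=\log(\tau/\tau_*)$ and $t_1=\frac12\log\kappa\ge t_c$. Therefore

$$\mathcal L(\tau):=\int_{K(\tau E)}\frac{dt}{t}=4t_c+\int_{t_0-t_1}^{t_0+t_1}\omega(t)\,dt .$$

The derivative with respect to $t_0$ is $\omega(t_0+t_1)-\omega(t_0-t_1)$, which has the sign of $t_0$. So $\mathcal L$ has its unique minimum at $\tau_*$.

By Lemma 5, $\rho(\tau E)\ge\tanh(\mathcal L(\tau)/4)$ for all $\tau$. Equality holds at $\tau_*$ by (5.2). With Theorem 3 this proves the first assertion.

The end points of $\tau_*E$ are $r\kappa^{\pm1/2}$, and $w(r^2/\lambda)=r^4/w(\lambda)$. Hence

$$\sqrt{\kappa(\tau_*)}=\frac{w(r\sqrt\kappa)}{r^2}=\frac{\kappa-r\sqrt\kappa}{r\sqrt\kappa-1},$$

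and (5.2) gives (5.3).

The last assertion holds because the example of Theorem 2(b) does not depend on $\tau$, and $\chi_k(\tau E)\ge\rho_*^k$ for every $\tau$. □

We add the following observations.

- If $\kappa<(1+c)/(1-c)$, then $K(\tau_*E)=I_c$. So $\tau_*$ is still optimal, and the factor is $c$.
- The last assertion of the theorem covers the usual rules that take $1/\tau$ to be a curvature measured on the first step, since they give $\tau\in[1/L,1/\mu]$.
- The minimum is broad. If $\kappa\to\infty$ with $\tau\mu\to0$ and $\tau L\to\infty$, then (5.1) gives $\kappa(\tau)/\kappa\to1/(1-c^2)$, just as for $\tau_*$. The choices $\tau=1/L$ and $\tau=1/\mu$ give the larger limits $(1+c)/(1-c)$ and $1/(1-c)^2$.

## 6 Scaling on the unexplored subspace

By Theorem 4, every constant scale loses at least the factor $(1-c^2)^{-1/2}$ against the conjugate gradient method as $\kappa\to\infty$. We now show that the extra freedom in Algorithm 5 of [1], where each new direction receives its own scale, is enough to remove this loss.

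We give a large scale to the directions supplied by the first $m$ gradients, and the scale zero to all later ones. Directions of scale zero need not be stored. After $J$ further iterations the method is restarted. Those $J$ iterations stay in a fixed subspace, as in the "lingering" strategy of Gill and Leonard [5].

**Algorithm 2**

Step 0 *Choose $x_0$, a number $\tau\ge1/\mu$, and integers $m\ge1$ and $J\ge0$.*

Step 1 *Begin a cycle. If $g_0=0$ then stop. Else set $k:=0$, let $Q$ have the single column $g_0/\|g_0\|$, and let $\hat H$ be the $1\times1$ matrix $\tau$.*

Step 2 *If $k=m+J$ or $Q^Tg_k=0$, then set $x_0:=x_k$ and go to Step 1. Else set $d_k:=-Q\hat HQ^Tg_k$, and obtain $x_{k+1}$, $\delta_k$ and $\gamma_k$ as in Algorithm 1.*

Step 3a *If $k+1<m$ and $(I-QQ^T)g_{k+1}\ne0$, then normalize this vector, append it to $Q$, and replace $\hat H$ by $\begin{pmatrix}\hat H&0\\0&\tau\end{pmatrix}$.*

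Step 3b *Update $\hat H$ by (1.2), using $Q^T\delta_k$ and $Q^T\gamma_k$. Replace $k$ by $k+1$ and go to Step 2.*

The storage is $nm+O(m^2)+O(n)$ numbers. In (1.3) the iterations of all cycles are counted together.

Dixon [4] showed that, on quadratics, line search errors can be undone by adding correction terms to the conjugate gradient recurrences. Algorithm 2 makes no such corrections. Every step is an arbitrary step satisfying (1.1) along a BFGS direction.

**Theorem 5** *Let $\tau\ge1/\mu$.*

(a) *Let $f\in\mathcal F$ be quadratic, and let $x_m^{\rm CG}$ be the $m$th iterate of the conjugate gradient method with exact line searches from $x_0$. Then the first cycle of Algorithm 2 ends, after at most $m+J$ iterations, at a point $\hat x$ with*

$$f(\hat x)\le f(x_m^{\rm CG})+9c^{2J}\big(f(x_0)-f^*\big).$$

(b) *The convergence factor of Algorithm 2 on $\mathcal F$ is at most*

$$\big(4\rho_0^{2m}+9c^{2J}\big)^{1/(2m+2J)}.$$

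*Proof* Consider one cycle for $f\in\mathcal F$, with final point $\hat x$, and put $\eta=\|g_0\|$. The constants may now depend on $m$ and $J$. We may assume that $g_0,\dots,g_{m-1}$ are nonzero, for otherwise $\hat x=x^*$. Let $S$ be their span, and let $f_S$ be the minimum of $f$ on $x_0+S$.

By Lemma 1 of [1], if $H_0=\tau I$, then $H_k$ maps $\operatorname{span}\{g_0,\dots,g_k\}$ into itself and equals $\tau I$ on the orthogonal complement. It follows that the first $m$ steps of the cycle are steps of Algorithm 1 for $f$. It also follows that the whole cycle is Algorithm 1 for the restriction of $f$ to $x_0+S$. In both cases the initial matrix is $\tau I$.

We shall use the Taylor expansions

$$\begin{aligned}f(x)-f^*&=\tfrac12\|A^{1/2}(x-x^*)\|^2+O(\|x-x^*\|^3),\\ A^{-1/2}\nabla f(x)&=A^{1/2}(x-x^*)+O(\|x-x^*\|^2).\end{aligned} \tag{6.1}$$

First we compare $f(\hat x)$ with $f_S$. The restriction of $f$ belongs to $\mathcal F$ and has at most $m$ variables. Its matrix $M_0$ is at least $\tau\mu I\succeq I$. Applying Lemma 3(v), Corollary 1 and (6.1) to the restriction, we obtain

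$$f(\hat x)-f_S\le9c^{2J}\big(f(x_0)-f_S\big)+O(\eta^3). \tag{6.2}$$

This also holds if the cycle ends early, because then $f(\hat x)=f_S$.

Next we show that $S$ almost contains the Krylov space. We use the notation of Sect. 4 for the first $m$ steps on $f$ itself. By Lemma 3(iv), for $i\le m-2$ the vector $M_ie_i$ is a combination of $e_i$ and $e_{i+1}$ with bounded coefficients, plus an error $O(\eta)$.

Let $j\le m-2$, and let $v=O(1)$ be a vector with $v^Te_i=O(\eta)$ for all $i\le j+1$. Then $e_i^TM_iv=O(\eta)$ for $i\le j$. Since

$$(\bar M_i-M_i)v=-P_iM_iv-\Pi_iM_iP_iv+P_iv,$$

Lemma 3(iii) gives $M_{i+1}v=M_iv+O(\eta)$ for $i\le j$. Hence $(M_0v)^Te_i=O(\eta)$ for all $i\le j$.

We apply this implication repeatedly, starting from any unit vector $v$ orthogonal to $A^{1/2}S$. That space contains $e_0,\dots,e_{m-1}$, so we obtain $v^TM_0^ie_0=O(\eta)$ for $0\le i\le m-1$. Thus each of $M_0u_0,\dots,M_0^mu_0$ is within $O(\eta^2)$ of $A^{1/2}S$.

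For a fixed $q\in\mathcal P_m$ there is therefore a point $x\in x_0+S$ with $A^{1/2}(x-x^*)=q(M_0)u_0+O(\eta^2)$. By (6.1),

$$f_S-f^*\le\tfrac12\|q(\tau A)u_0\|^2+O(\eta^3), \tag{6.3}$$

where the constant depends on $q$.

If $f$ is quadratic, all error terms vanish. The minimum over $q$ of the right side of (6.3) is then $f(x_m^{\rm CG})-f^*$, and (6.2) gives (a).

In general we take for $q$ the scaled Chebyshev polynomial, which is at most $2\rho_0^m$ in modulus on $[\tau\mu,\tau L]$. Adding (6.2) and (6.3) gives

$$f(\hat x)-f^*\le\big(4\rho_0^{2m}+9c^{2J}+\Gamma\eta\big)\big(f(x_0)-f^*\big). \tag{6.4}$$

Every cycle starts with $\eta\le\sqrt\kappa R$, so $\Gamma$ is the same for all cycles. By Lemma 3(i), the first iteration of each cycle reduces $f-f^*$ by a fixed factor. Hence $\eta$ tends to zero at a uniform geometric rate over the cycles. A cycle has at most $m+J$ iterations and the function values decrease, so (6.4) proves (b). □

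Neither $m$ nor $J$ can be dispensed with in (a). On a quadratic, a method whose $k$th direction lies in $\operatorname{span}\{g_0,\dots,g_k\}$ is never ahead of the conjugate gradient method, so its convergence factor is at least $\rho_0$. Moreover, along any direction, a step with $\theta_k=c$ leaves $\|u_{k+1}\|\ge c\|u_k\|$.

To interpret (b), take $J=\lceil m\log\rho_0/\log c\rceil$. The bound is then at most $\varrho_m:=(13\rho_0^{2m})^{1/(2m+2J)}$, and

$$\lim_{m\to\infty}\frac1{|\log\varrho_m|}=\frac1{|\log\rho_0|}+\frac1{|\log c|}. \tag{6.5}$$

A method with factor $\varrho$ asymptotically needs $1/|\log\varrho|$ iterations for each reduction of the error by the factor $e$. So (6.5) says that the cost of the inexact line searches is additive and independent of $\kappa$.

Table 1 gives the limit, as $\kappa\to\infty$ with $c$ fixed, of the ratio $\log\rho_0/\log\varrho$. This is the worst-case number of iterations relative to the conjugate gradient benchmark. The first three rows follow from (5.1) and (5.2). The last two follow from the formula for $\varrho_m$ and $|\log\rho_0|\sim2/\sqrt\kappa$. The fourth row is a bound on the upper limit.

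**Table 1** Worst-case iterations on $\mathcal F$ relative to the conjugate gradient benchmark, for large $\kappa$

| Method | Ratio | Value for $c=0.9$ |
|---|---|---|
| Algorithm 1, $\tau=1/\mu$ | $1/(1-c)$ | 10 |
| Algorithm 1, $\tau=1/L$ | $\sqrt{(1+c)/(1-c)}$ | 4.36 |
| Algorithm 1, $\tau=\tau_*$ | $1/\sqrt{1-c^2}$ | 2.29 |
| Algorithm 2, $m=\lceil2\sqrt\kappa\,\rceil$ | at most $8/(8-\log13)$ | below 1.48 |
| Algorithm 2, $m/\sqrt\kappa\to\infty$ | $1$ | 1 |

In particular, for the customary value $c=0.9$ and large $\kappa$, Algorithm 2 with about $2\sqrt\kappa$ stored vectors has a smaller convergence factor than the full memory BFGS method with any scalar initial matrix.

## 7 Conclusions/observations

The equivalence between the BFGS and conjugate gradient methods survives inexact line searches, as an exact description of the worst case. The line search errors move the eigenvalues of $H_0A$ that lie outside $[1-c,1+c]$ by the map $w$, and they add the interval $[(1-c)^2,(1+c)^2]$ to the spectrum. The scale decides where this interval lies relative to the original eigenvalues. The same description gives the convergence factor on $\mathcal F$.

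This provides a worst-case justification for two ideas of Buhmann and Siegel [1]. Among constant scales, a geometric mean of the extreme curvatures is optimal. For large $\kappa$, choosing the scale on the unexplored subspace is strictly more powerful than choosing it once.

Our results have some limits. We have not found the convergence factor of the particular running mean used in [1], and the analysis applies to the BFGS member of the Broyden class only. We count iterations rather than function evaluations, and a practical line search may be much more accurate than (1.1) demands. For functions that are not quadratic, the constant $\Gamma$ in (1.3) is independent of $n$, but our proof may make it very large.
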